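# Exact Spherical Quadrature with 0.5018 t² Nodes and Almost All Weights Equal

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid nonlinearities in equivariant networks obtain exact symmetry from exact quadrature on the sphere. The grids in use have tuned weights. Hardin and Sloane conjectured in 1996 that equal weights suffice for degree $t$ with $(1/2+o(1))t^2$ nodes, the count at which coordinates and equations balance. The best constant established so far is $0.735$. We construct, for every large $t$, an exact positive rule with at most $0.5018\,t^2$ nodes in which all but a fraction $O(1/\log t)$ of the weights are exactly equal. The remaining nodes carry total weight $O(t^{-1/4})$. The construction also applies to smooth densities, and for generic densities near the uniform one its node count is optimal to within $0.4\%$. Its main ingredient is a grid of freely sliding rows with unequal spacings, whose Jacobian has almost full rank because one monomial of a determinant cannot cancel. The conjecture itself, which allows no exceptional weights, is not settled here.

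## 1 Introduction

Several equivariant interatomic potentials form their nonlinearity by evaluating features on a grid, multiplying them and projecting back. The Wigner bilinear block of DPA4 [1] does this on the rotation group. At band limit $L$ it is exactly equivariant once its spherical factor integrates polynomials of degree $3L$. DPA4 takes that factor from the Lebedev rules, which have been computed up to degree 131 [2].

These rules tune both positions and weights. Each node supplies three parameters against $(t+1)^2$ equations, which suggests about $t^2/3$ nodes [3]. How large must an exact grid be if the equations are to be solved by the positions?

An exact rule with equal weights is a *spherical $t$-design* [4]. Hardin and Sloane conjectured that $(1/2+o(1))t^2$ nodes suffice [5], and extensive computations agree [6]. Bondarenko, Radchenko and Viazovska proved that $O(t^2)$ nodes suffice [7]. Explicit counts are recent: $54t^2$ [8], $(t+1)^2$ [9] and $(4/(\pi\sqrt3)+o(1))t^2$ [10]. The last exceeds the conjectured count by 47%. Near that count, almost every coordinate of every node has to control an independent equation.

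We show that this can be arranged with an excess below $0.4\%$, provided that a vanishing fraction of the weights is left free. The proof has three components:

- **(C1) Unequal rows.** Equally weighted points are placed on parallel rows with a prescribed range of spacings. Each row can slide without affecting the integration of low frequencies.
- **(C2) A surviving monomial.** The Jacobian determinant is a trigonometric polynomial in the row shifts, and one of its coefficients can be computed. For suitable shifts, only $O(t^2/\log t)$ singular values are then small.
- **(C3) Exact correction.** On the sphere, moving the nodes removes the error in all the other directions. A few light nodes remove the rest.

Several ideas are borrowed. Sliding rows occur in the stacked-slider phases of Zhang, Stillinger and Torquato [11], and lattice rows also appear in [10]. The row heights come from Szegő quadrature [12]. Isolating a monomial by a quadratic cost is in the spirit of acyclic matchings [13] and Draisma's tropical bounds for secant varieties [14]. Counting small singular values through a determinant is familiar from Lück's approximation theorem [15].

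## 2 Results

### 2.1 Exact rules with almost all weights equal

Let $\sigma$ be the uniform probability measure on $S^2$, and let $\mathcal P_t$ be the space of real polynomials of degree at most $t$ on $S^2$. A *density* is a smooth positive function $\varrho$ with $\int\varrho\,d\sigma=1$. A *positive rule of degree $t$* for $\varrho$ consists of nodes $q_i\in S^2$ and weights $w_i>0$ with
$$\sum_i w_if(q_i)=\int f\varrho\,d\sigma\qquad(f\in\mathcal P_t).$$

**Theorem 1.** *Let $\varrho$ be a density with minimum $m$. For every sufficiently large $t$ there is a positive rule of degree $t$ for $\varrho$ with at most*
$$0.5018\,t^2/m$$
*nodes, all but $O(t^2/\log t)$ of which have the same weight. The exceptional nodes have total weight $O(t^{-1/4})$. The implied constants depend only on $\varrho$.*

The uniform measure is the case $m=1$. Table 1 compares it with earlier bounds. We know of no earlier constant below $0.735$, even when $o(t^2)$ weights are free.

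**Table 1.** Exact rules of large degree for the uniform measure.

| Source | Nodes divided by $t^2$ | Fraction of unequal weights |
|---|---|---|
| Ref. [7] | bounded | 0 |
| Ref. [8] | 54 | 0 |
| Ref. [9] | 1 | 0 |
| Ref. [10] | 0.735 | 0 |
| **Theorem 1** | **0.5018** | $O(1/\log t)$ |
| Conjecture [5] | 0.5 | 0 |

### 2.2 Near-optimality

**Proposition 2.** *For a residual set of densities in the $C^\infty$ topology, the following holds for every $t$. If a positive rule of degree $t$ has $N$ nodes, all but $k$ of them of equal weight, then $2N+k\ge t^2+2t$.*

Thus, for a generic density with $m\ge0.9997$, rules with $o(t^2)$ exceptional weights need $(0.5-o(1))t^2$ nodes, while $0.502\,t^2$ suffice. No such lower bound is claimed for the uniform density itself.

### 2.3 Grids for Wigner bilinear blocks

**Corollary 3.** *For every large $L$ and every frame range $k_{\max}\le L$, the Wigner bilinear block of [1] can be evaluated exactly on at most $4.52L^2$ axes, each with $3k_{\max}+1$ equally spaced angles. All weights are positive, and all but a fraction $O(1/\log L)$ are equal.*

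### 2.4 Origin of the constant

On small scales, $\mathcal P_t$ resembles the planar functions with frequencies $(\xi,\eta)$ in the unit disc. There are $\pi$ equations per unit area, so the conjectured node density is $\pi/2$.

A horizontal row with $b$ points per unit length can control two equations at each $\xi$ in an interval of length $b$. Per unit height, the intervals must cover each $\xi$ with multiplicity $\sqrt{1-\xi^2}$. The lengths are restricted on both sides. A row slides freely when $b>1$, and the vertical quadrature requires $b$ to be below the overall node density.

Put $a(s)=\sqrt{1-s^2}$ for $0\le s\le1$ and $a(s)=0$ for $s>1$. We use
$$I(u)=\big[-a(u),\ a(\tfrac54-u)\big],\qquad \beta(u)=\max\{1,|I(u)|\},\qquad 0\le u\le\tfrac54. \tag{1}$$
These intervals have exactly the required multiplicity, and their total length is $\pi/2$. Lengthening the short ones to $1$ raises the total to $d_0=\int_0^{5/4}\beta\approx1.5761$. Dividing by $\pi$ and rounding up gives the constant of Theorem 1.

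## 3 Discussion

The parameter count behind the Hardin–Sloane conjecture is thus almost attained by real, exact, positive rules. Node positions solve all but a vanishing fraction of the equations, and fewer than $0.4\%$ of the coordinates are spare.

The theorem falls short of the conjecture in two respects. First, the constant exceeds $1/2$, because short intervals are lengthened in (1). Second, some weights are unequal. They serve to join patches, to close up rows and to correct the few directions that the positions control poorly.

The result is asymptotic. It gives no reason to replace the smaller Lebedev grids at the band limits now used in potentials.

## 4 Methods

### 4.1 Notation and standard facts

Write $e(x)=e^{2\pi ix}$ and $d=1.5762$. Since $d/\pi<0.50173$, we can fix $R<1$ and $\gamma>0$ with
$$\frac{d(1+\gamma)^4}{\pi R^2}<0.5018. \tag{2}$$
Constants $c,C>0$ may depend on these choices and on $\varrho$, but not on the large parameters $t$ and $Q$. The symbol $O(t^{-\infty})$ means $O(t^{-s})$ for every $s$. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure, or its dual norm on functionals.

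The reproducing kernel $\mathcal K_t$ of $\mathcal P_t$ satisfies $|\mathcal K_t|\le(t+1)^2$, so $\|f\|_\infty\le(t+1)\|f\|$. By Bernstein's inequality, the second derivative of $f\in\mathcal P_t$ along a unit-speed great circle is at most $t^2\|f\|_\infty$ in modulus.

We also use the Richter–Tchakaloff theorem [16]. Given a finite positive measure on a compact space and an $n$-dimensional space of continuous real functions, some positive measure with at most $n$ atoms has the same integrals on that space.

### 4.2 Unequal rows (C1)

**Lemma 4.** *There are an integer $P$, distinct heights $y_1,\dots,y_J\in[0,P)$, numbers $b_j\in(1,2)$ and closed intervals $I_j\ni0$ with $|I_j|<b_j$, such that:*

*(a) $\sum_j b_j\,e(ky_j/P)=dP\,\delta_{k0}$ for all integers $|k|<P$;*

*(b) every $\xi\in[-R,R]$ lies in more than $P\sqrt{R^2-\xi^2}$ of the intervals $I_j$.*

*Proof. Step 1 (numerical bounds).* Outside $[\frac14,1]$ we have $\beta=1$. On $[\frac14,1]$ the function $|I(u)|$ is concave and symmetric about $\frac58$. It lies between $\sqrt{15}/4>0.968$ and $\sqrt{39}/4<1.562$, and it exceeds $1$ on $[0.251,0.999]$. Moreover,
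$$\tfrac12+\int_{1/4}^1|I(u)|\,du=\tfrac12+\tfrac\pi2-\tfrac{\sqrt{15}}{16}-\arcsin\tfrac14=1.57605\ldots$$
Replacing $|I|$ by $\beta$ adds at most $0.002\times0.032$. Hence
$$\max\beta<d_0<d.$$

*Step 2 (density of the rows).* The map $Y(u)=d_0^{-1}\int_0^u\beta$ sends $[0,\frac54]$ onto $[0,1]$. Define $\rho_0(Y(u))=d_0/\beta(u)$. This is a continuous $1$-periodic function with
$$\rho_0>1,\qquad\int_{Y(u)}^{Y(u')}\rho_0=u'-u.$$

A positive continuous function on the circle is a uniform limit of positive rational combinations of Poisson kernels, as one sees from Riemann sums of its Poisson integrals. For a finite Blaschke product $B$, the modulus $|B'|$ on the circle is the sum of the Poisson kernels at its zeros. We can therefore choose $B$ and a positive integer $P_0$ so that $\rho(s)=1+|B'(e(s))|/P_0$ satisfies
$$\rho_0<\rho<(d/d_0)\rho_0. \tag{3}$$

*Step 3 (vertical quadrature).* Let $P$ be a large multiple of $4P_0$, and put $\Theta(z)=z^PB(z)^{P/P_0}$. The argument of $\Theta(e(s))$ has derivative $2\pi P\rho(s)$. Let $\zeta_j=e(y_j/P)$ be the solutions of $\Theta=1$, and set $b_j=d/\rho(y_j/P)$. By (3), $1<b_j<d$.

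The rational function $(1+\Theta)/(1-\Theta)$ has positive real part in the disc and is imaginary on the circle away from its simple poles. Its Herglotz representation is
$$\frac{1+\Theta(z)}{1-\Theta(z)}=\sum_j\frac1{|\Theta'(\zeta_j)|}\,\frac{\zeta_j+z}{\zeta_j-z}.$$
The left side is $1+O(z^P)$, and $1/|\Theta'(\zeta_j)|=b_j/(dP)$. Comparing coefficients gives (a).

*Step 4 (intervals).* For each integer $0\le k<5P/4$, the argument of $\Theta$ increases by more than $2\pi$ on $[Y(k/P),Y((k+1)/P))$. This interval therefore contains some $y_j/P$. Choose one such $j$ and put $I_j=I(k/P)$. For large $P$, (3) and uniform continuity give $b_j>\beta(k/P)\ge|I_j|$. Give every unchosen row the interval $\{0\}$.

A number $\xi\in[-R,0]$ lies in $I(u)$ for $u\le a(|\xi|)$. A number $\xi\in[0,R]$ lies in $I(u)$ for $u\ge\frac54-a(\xi)$. So $\xi$ is covered more than $Pa(|\xi|)-1$ times. Since $a(|\xi|)-\sqrt{R^2-\xi^2}\ge1-R$, property (b) holds once $P(1-R)\ge1$. ∎

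These data are now fixed.

### 4.3 A surviving monomial (C2)

Let $Q$ be a large multiple of $P$. Let $V$ be the space of complex trigonometric polynomials on the torus $(\mathbb R/Q\mathbb Z)^2$ whose frequencies $(\xi,\eta)\in Q^{-1}\mathbb Z^2$ satisfy $\xi^2+\eta^2\le R^2$. Put $N_j=\lfloor b_jQ\rfloor$. Given real shifts $\tau_j$, consider the points
$$x_{j,\nu,r}=(\tau_j+\nu/b_j,\ y_j+rP),\qquad \nu\in\mathbb Z,\quad0\le r<Q/P.$$

**Lemma 5.** *There are shifts $\tau_j$ and a subspace $W\subset V$ of codimension $O(Q^2/\log Q)$ such that*
$$\sum_{j,r}\ \sum_{0\le\nu<N_j}|\nabla g(x_{j,\nu,r})|^2\ge c\|g\|^2\qquad(g\in W).$$

*Proof. Step 1 (square matrices).* Choose a set $F_j$ of $N_j$ consecutive elements of $Q^{-1}\mathbb Z$ that contains $I_j\cap Q^{-1}\mathbb Z$. Then $0\in F_j\subset[-2,2]$. Let $h(\xi)$ be the number of sets $F_j$ containing $\xi$, and put
$$M=2\sum_jN_j=2\sum_\xi h(\xi)=O(Q).$$
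For $\theta\in Q^{-1}\mathbb Z\cap[0,1/P)$, let $E_\theta$ be the $M$-dimensional space with orthonormal basis
$$e\big(\xi x+(\theta+k/P)y\big),\qquad -h(\xi)\le k<h(\xi).$$
By Lemma 4(b), $V\subset\bigoplus_\theta E_\theta$.

Write $\tilde\xi=\xi$ for $\xi\ne0$, and $\tilde\xi=1$ for $\xi=0$. Put $D_1=\tilde\xi$, $D_2=\theta+k/P$ and $z_j=e(\tau_j/Q)$. Let $A_\theta$ be the $M\times M$ matrix with rows $(j,\iota,\nu)$, where $\iota\in\{1,2\}$ and $0\le\nu<N_j$, with columns $(\xi,k)$, and with entries
$$\Big[z_j^{Q\xi}\,e(\xi\nu/b_j)\Big]\cdot\Big[D_\iota\,e\big((\theta+k/P)y_j\big)\Big]. \tag{4}$$
On functions with no component at $\xi=0$, it evaluates $\nabla g/(2\pi i)$ at the points $x_{j,\nu,0}$.

*Step 2 (an extreme monomial).* The two brackets in (4) factor $A_\theta$ through a space indexed by $(j,\iota,\xi)$. The first factor is block diagonal in $(j,\iota)$ and the second in $\xi$.

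By the Cauchy–Binet formula, $\det A_\theta$ is a sum over families of frequency sets $S_{j,\iota}$. A family contributes only if $|S_{j,\iota}|=N_j$ and each $\xi$ belongs to exactly $2h(\xi)$ of the sets. Its term is a multiple of
$$\prod_jz_j^{n_j},\qquad n_j=Q\sum_\iota\sum_{\xi\in S_{j,\iota}}\xi.$$
Let $o_j$ be the midpoint of $F_j$. Every such family satisfies
$$\sum_{j,\iota}\sum_{\xi\in S_{j,\iota}}(\xi-o_j)^2=2\sum_\xi h(\xi)\xi^2+2\sum_jN_jo_j^2-\frac2Q\sum_jo_jn_j.$$
The set $F_j$ consists of the $N_j$ frequencies strictly closest to $o_j$. So the family $S_{j,\iota}=F_j$ is the unique minimizer of the left side, and hence the unique maximizer of $\sum_jo_jn_j$. No other family contributes to its monomial.

*Step 3 (its coefficient).* The first factor contributes, twice for each $j$, the Vandermonde determinant of the numbers $e(\xi/b_j)$, $\xi\in F_j$. Their mutual distances are $2\sin(\pi l/(b_jQ))$ with $0<l<N_j$. By concavity of the sine,
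$$\sin\frac{\pi l}{b_jQ}\ge\frac{N_j}{b_jQ}\sin\frac{\pi l}{N_j}\ge e^{-1/N_j}\sin\frac{\pi l}{N_j}.$$
Comparison with the $N_j$-th roots of unity shows that the determinant has modulus at least $(N_j/e)^{N_j/2}\ge(Q/e)^{N_j/2}$.

The second factor contributes one determinant for each $\xi$. Divide each row with $\iota=1$ by $\tilde\xi$, and subtract $\theta$ times the result from the corresponding row with $\iota=2$. Up to unimodular row factors, what remains is the matrix of
$$G\longmapsto\big(G(y_j),\,G'(y_j)/(2\pi i)\big)_{j:\ \xi\in F_j}$$
on the span of $e(ky/P)$, $-h(\xi)\le k<h(\xi)$. It is invertible, because a nonzero polynomial of degree below $2h$ cannot have $h$ double zeros. Only finitely many such matrices occur, and they do not depend on $Q$ or $\theta$.

The removed factors satisfy $\prod_{\xi\in F_j}|\tilde\xi|\ge e^{-2Q}$, since $l!/Q^l\ge e^{-Q}$ for every $l\ge0$. There are $O(Q)$ values of $\xi$. The extreme coefficient of $\det A_\theta$ therefore has modulus at least $Q^{M/2}e^{-CQ}$.

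*Step 4 (singular values).* Put $A=Q^{-1/2}\bigoplus_\theta A_\theta$. The same linear form $\sum_j o_jn_j$ singles out the extreme monomial of every block. Thus the Laurent polynomial $\det A$ has a coefficient of modulus at least $e^{-CQ^2}$. Its maximum modulus over $|z_1|=\dots=|z_J|=1$ is at least as large. Choose the shifts to attain this maximum.

The entries (4) are bounded, so the singular values $s_i$ of $A$ satisfy $\sum_i s_i^2=O(Q^2)$. If $l$ of them are below $1/Q$, then
$$-CQ^2\le\sum_i\log s_i\le-l\log Q+\sum_is_i^2.$$
Hence $l=O(Q^2/\log Q)$.

Let $W$ consist of the $g\in V$ that are orthogonal to these $l$ right singular vectors and have no component at $\xi=0$. The second requirement adds $O(Q)$ conditions. Vertical translation by $P$ multiplies $E_\theta$ by $e(\theta P)$, so summation over $r$ removes the cross terms between different $\theta$. For $g\in W$, the sum in the lemma is therefore
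$$4\pi^2\,\frac QP\,Q\,|Ag|^2\ge\frac{4\pi^2}P\|g\|^2.\qquad∎$$

**Closing the rows.** The numbers $b_jQ$ need not be integers, so we let the two ends of each row overlap. Fix a smooth probability density supported in $[-1,1]$, dilate it by $\sqrt Q$, and let $\omega$ be its convolution with the indicator of $[0,Q]$. Define
$$\mu=\frac1{dQ^2}\sum_{j,\nu,r}\omega(\nu/b_j)\,\delta_{x_{j,\nu,r}}.$$
The *grid points* are those with $-\sqrt Q\le\nu/b_j\le Q+\sqrt Q$. Each unit square contains $O(1)$ of them. Call a grid point *regular* if $\sqrt Q\le\nu/b_j\le Q-\sqrt Q$. Regular points have weight $1/(dQ^2)$, and only $O(Q^{3/2})$ grid points are not regular.

**Lemma 6.** *For $g\in V$ we have $\int g\,d\mu=\hat g(0)+O(Q^{-\infty})\|g\|$.*

*Proof.* The Fourier transform of $\omega$ equals $Q\delta_{\xi0}$ on $Q^{-1}\mathbb Z$. It is bounded by $C_sQ(1+\sqrt Q|\xi|)^{-s}$ for every $s$. Since $b_j>1>R$, Poisson summation gives, for $\xi\in Q^{-1}\mathbb Z\cap[-R,R]$,
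$$\sum_\nu\omega(\nu/b_j)\,e(\xi\nu/b_j)=b_j\sum_{l\in\mathbb Z}\hat\omega(lb_j-\xi)=b_jQ\,\delta_{\xi0}+O(Q^{-\infty}).$$
For $\eta\in Q^{-1}\mathbb Z\cap[-R,R]$ we also have
$$\sum_{j,r}b_j\,e(\eta(y_j+rP))=dQ\,\delta_{\eta0}.$$
Indeed, the sum over $r$ vanishes unless $P\eta$ is an integer, and in that case Lemma 4(a) applies. Summing over the $O(Q^2)$ frequencies of $g$ finishes the proof. ∎

### 4.4 Exact correction (C3): proof of Theorem 1

Write $\mathcal I(f)=\int f\varrho\,d\sigma$. Let $Q$ be the least multiple of $P$ with
$$2\pi RQ\ge(1+\gamma)^2t. \tag{5}$$

*Step 1 (patches).* Every point $q\in S^2$ lies in the image of a smooth chart $\kappa:U\to S^2$, with $U\subset(0,1)^2$, such that
$$\kappa^*(\varrho\sigma)=\frac m{4\pi}\,dx,\qquad\|d\kappa\|\le1+\gamma. \tag{6}$$
To see this, start from normal coordinates at $q$, scaled so that the differential at the origin is $\sqrt{m/\varrho(q)}\le1$ times an isometry. The measure pulls back to $\frac m{4\pi}\mathcal J\,dx$ with $\mathcal J(0)=1$. Pass to the coordinates $\big(\int_0^{x_1}\mathcal J(s,x_2)\,ds,\ x_2\big)$, then shrink and translate the domain.

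Fix a geodesic triangulation in which each closed triangle $\Omega_\alpha$ lies in the image of such a chart $\kappa_\alpha$. Convolve the indicators of the triangles with a smooth zonal mollifier of radius $t^{-1/4}$. This gives a partition of unity $\chi_\alpha\ge0$ with $\|\chi_\alpha\|_{C^s}\le C_st^{s/4}$.

For $f\in\mathcal P_t$ put
$$g_\alpha(x)=(\chi_\alpha f)(\kappa_\alpha(x/Q)),$$
extended by zero to a smooth function on the torus. Let $\Pi$ be the orthogonal projection onto $V$.

*Step 2 (local band limit).* We claim that
$$\|g_\alpha-\Pi g_\alpha\|_{C^1}=O(t^{-\infty})\|f\|. \tag{7}$$
Take $k\in\mathbb Z^2$ with $|k|>RQ$. The Fourier coefficient of $g_\alpha$ at $k/Q$ is $\int f\,v\,e^{i\lambda\phi}d\sigma$, where
$$v=\frac{4\pi}m\chi_\alpha\varrho,\qquad\lambda=2\pi|k|,\qquad\phi=-\frac k{|k|}\cdot\kappa_\alpha^{-1}.$$

Suppose first that $-\Delta f=Ef$ with $E\le t(t+1)$. By (6), $|\nabla\phi|\ge(1+\gamma)^{-1}$. Together with (5), this gives $\lambda^2|\nabla\phi|^2-E\ge c\lambda^2$ for large $t$. Set
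$$v_1=\frac v{\lambda^2|\nabla\phi|^2-E},\qquad Tv=i\lambda(2\nabla\phi\cdot\nabla v_1+v_1\Delta\phi)+\Delta v_1.$$
Then $(-\Delta-E)(v_1e^{i\lambda\phi})=(v-Tv)e^{i\lambda\phi}$. Integrating against $f$ shows that $v$ may be replaced by $Tv$ in the coefficient.

We have $\|Tv\|_{C^s}\le C_s\lambda^{-1}\|v\|_{C^{s+2}}$, uniformly in $k$ and $E$. After $s$ replacements, the coefficient is at most
$$C_s\lambda^{-s}t^{s/2}\|f\|\le C_s\lambda^{-s/2}\|f\|$$
in modulus. Summing over the $t+1$ eigenspaces and over $k$ proves (7).

*Step 3 (an approximate rule).* Define a positive atomic measure on $S^2$ by
$$\mu_0(f)=\frac m{4\pi}\sum_\alpha\int g_\alpha\,d\mu.$$
By Lemma 6, (6) and (7), as functionals on $\mathcal P_t$,
$$\|\mu_0-\mathcal I\|=O(t^{-\infty}). \tag{8}$$

Consider the pairs $(\alpha,x)$ with $x$ a grid point. Call a pair *marginal* if $x$ is not regular, or if $\kappa_\alpha(x/Q)$ is within distance $t^{-1/4}$ of $\partial\Omega_\alpha$. There are $O(t^{7/4})$ marginal pairs, and they carry total weight $O(t^{-1/4})$.

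At every other pair the cutoff is locally $0$ or locally $1$. In the second case call $\kappa_\alpha(x/Q)$ a *main node*. The main nodes $q_i$ are separated by $c/t$, and all have weight
$$w=\frac m{4\pi dQ^2}.$$
Applying (8) to $f=1$ shows that their number is at most
$$\frac{1+o(1)}w=(1+o(1))\,\frac{d(1+\gamma)^4}{\pi R^2}\,\frac{t^2}m. \tag{9}$$

*Step 4 (directions controlled by the positions).* Let $H\subset\mathcal P_t$ consist of the $f$ for which $\Pi g_\alpha\in W$ for all $\alpha$, and $\nabla g_\alpha(x)=0$ for all marginal pairs. Its codimension is $O(t^2/\log t)$.

For $f\in H$, the gradient of $g_\alpha$ vanishes at every grid point that does not give a main node. At a point giving the main node $q_i$, its length is at most $Ct^{-1}|\nabla f(q_i)|$. Lemma 5 and (7) yield
$$\|f\|\le C\sum_\alpha\|g_\alpha\|\le Ct^{-1}\Big(\sum_i|\nabla f(q_i)|^2\Big)^{1/2}+O(t^{-\infty})\|f\|.$$

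For a tuple $u=(u_i)$ of tangent vectors at the main nodes, with Euclidean norm $|u|$, define the functional
$$(\mathcal Au)(f)=w\sum_iu_i\cdot\nabla f(q_i).$$
We have shown that $|\mathcal A^*f|\ge ct^{-1}\|f\|$ on $H$. Let $K\subset\mathcal P_t$ be spanned by the eigenvectors of $\mathcal A\mathcal A^*$ with eigenvalue below $t^{-4}$. Then $K\cap H=0$ for large $t$, so
$$n:=\dim K=O(t^2/\log t).$$
On functionals that vanish on $K$, the map $\mathcal A$ has a linear right inverse of norm at most $t^2$.

*Step 5 (auxiliary nodes).* Choose $p_1,\dots,p_n\in S^2$ to maximize the modulus of the interpolation determinant of $K$. By Cramer's rule, the Lagrange basis $L_1,\dots,L_n\in K$ satisfies $\|L_l\|_\infty\le1$.

For any functional $\ell$, the functional $\ell-\sum_l\ell(L_l)\delta_{p_l}$ vanishes on $K$ and has norm at most $Ct^3\|\ell\|$. Hence there is a linear map $\mathcal U$ with
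$$\ell=\mathcal A\,\mathcal U\ell+\sum_l\ell(L_l)\,\delta_{p_l},\qquad|\mathcal U\ell|\le Ct^5\|\ell\|. \tag{10}$$

Put $\vartheta=m(t+1)^{-4}$. The function $\varrho-\vartheta\sum_l\mathcal K_t(p_l,\cdot)$ is nonnegative. Apply the Richter–Tchakaloff theorem to the measure it defines and to the space $K+\mathbb R1$, and then add $\vartheta\sum_l\delta_{p_l}$. The result is a probability measure $\mu_1$ with at most $2n+1$ atoms. It agrees with $\mathcal I$ on $K$ and has mass at least $\vartheta$ at each $p_l$.

*Step 6 (fixed point).* Move each main node to $\exp_{q_i}(u_i)$, keeping its weight. This changes $\mu_0$ into a measure
$$\mu^u=\mu_0+\mathcal Au+\mathcal R(u),\qquad\|\mathcal R(u)\|\le\tfrac12wt^2(t+1)|u|^2\le Ct|u|^2.$$
Let $\varepsilon=t^{-30}$ and
$$\ell_u=\varepsilon(\mathcal I-\mu_1)+(\mathcal I-\mu_0)-\mathcal R(u).$$
For $|u|\le t^{-23}$ we have $\|\ell_u\|\le Ct^{-29}$, and so $|\mathcal U\ell_u|\le Ct^{-24}$. By Brouwer's theorem, $u=\mathcal U\ell_u$ for some $u$ in this ball. Substitution into (10) gives
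$$\mu^u+\varepsilon\mu_1+\sum_l\ell_u(L_l)\,\delta_{p_l}=(1+\varepsilon)\,\mathcal I\qquad\text{on }\mathcal P_t. \tag{11}$$

Since $\mathcal I-\mu_1$ vanishes on $K$, we have $|\ell_u(L_l)|\le Ct^{-45}<\varepsilon\vartheta$ for large $t$. The left side of (11) is therefore a positive measure. Dividing it by $1+\varepsilon$ gives an exact rule.

The displaced main nodes remain distinct and share the weight $w/(1+\varepsilon)$. The other nodes number $O(t^{7/4})+2n+1=O(t^2/\log t)$ and have total weight $O(t^{-1/4})$. If one of them coincides with a main node, we keep the two as separate terms of the rule. By (2) and (9), the total number of nodes is at most $0.5018\,t^2/m$ for large $t$. ∎

### 4.5 Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* Fix $t,N,k$ with $2N+k<t^2+2t$. Consider $N$ nodes with nonnegative weights of sum one, the last $N-k$ of them equal. They form a compact semialgebraic set of dimension at most $2N+k$. Its image in the $(t^2+2t)$-dimensional affine space of functionals $\ell$ on $\mathcal P_t$ with $\ell(1)=1$ is compact and has empty interior.

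The map from densities to this affine space is continuous. It is also open, because any small mean-zero polynomial can be added to a density. The densities admitting such a rule thus lie in a closed nowhere dense set. There are countably many triples $(t,N,k)$, and the densities form a Baire space. ∎

*Proof of Corollary 3.* Apply Theorem 1 with $\varrho=1$ and $t=3L$. Write rotations as $R_qR_z(\varphi)$, where $R_q$ takes the pole to $q$. The block integrates linear combinations of products of three Wigner functions, each of degree at most $L$ and frame index at most $k_{\max}$ in modulus.

Such a product has frequencies at most $3k_{\max}$ in $\varphi$, so $3k_{\max}+1$ equally spaced angles compute its mean over $\varphi$ exactly. That mean is a polynomial in $q$ of degree at most $3L$, which the rule integrates exactly. Finally, $9\times0.5018<4.52$. ∎
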